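\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Dual Learnability with Pointwise Constraints:\\
A Short Proof by Averaging and Thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In everywhere learning, a predictor must satisfy a loss constraint at almost
every data point. The main theorem of Boero, Hounie, Chamon, and Ribeiro states
that the dual of this problem can be learned from samples whenever its optimal
multiplier is bounded. We prove this theorem with two one-paragraph arguments.
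Averaging a sample multiplier over an event turns it into a statistical
multiplier. Thinning the sample with coin flips turns a statistical multiplier
into a sample multiplier. Both operations preserve the Lagrangian exactly in
expectation. The proof therefore needs no smoothing of point masses, no topology
on the data space, no continuity of the losses, and no Ledoux--Talagrand
contraction theorem. The same operations give short proofs of the statistical
bounds for clipped multipliers and for the empirical primal rule.
\end{abstract}

\section{Introduction}

We give a short proof of the dual learnability theorem for \emph{everywhere
learning}, the framework of Boero, Hounie, Chamon, and Ribeiro~\cite{bhcr} in
which a loss constraint must hold with probability one. Their theorem compares
the statistical dual value $D^\star$ with its empirical counterpart
$\hat D^\star$. If the optimal multiplier is bounded by $\gamma$, then with
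probability at least $1-3\delta$,
\begin{equation}\label{eq:original}
|D^\star-\hat D^\star|\le 2\zeta_0(N,\delta)+\gamma\,\zeta(N,\delta),
\end{equation}
and the dual problem is learnable~\cite[Theorem~1]{bhcr}. Here $\zeta_0$ and
$\zeta$ are the Rademacher rates of the objective and constraint losses.

The difficulty is that the two problems have different dual variables. A
statistical multiplier is a density with respect to the data distribution,
whereas an empirical multiplier is a collection of point masses. The original
proof spreads each point mass over a small ball and lets the radius vanish. This
limit must be controlled while the Lagrangian minimizer moves with the radius,
which calls for regularity beyond the stated hypotheses
(Subsection~\ref{sec:discussion}).

We observe that the sample points are random, so that their point masses
\emph{already have a density on average}. This remains true after conditioning
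on any event of positive probability. Suppose that, with the objective known
exactly, some sample multiplier had value above $D^\star$ on such an event. Its
average over that event would be a statistical multiplier with value above
$D^\star$, which is impossible (Lemma~\ref{lem:avg}).

For the opposite inequality, we keep each sample with probability proportional
to the optimal multiplier and give all kept samples the same weight. Discarding
samples cannot increase Rademacher complexity, so the rate of the unweighted
loss applies (Lemma~\ref{lem:thin}). The two lemmas yield~\eqref{eq:original},
and an explicit rule then gives learnability (Theorem~\ref{thm:main}). The whole
proof consists of Subsection~\ref{sec:main} and
Appendices~\ref{apx:avg}--\ref{apx:rule}.

We then record three further uses of these arguments, none of which is needed
for the main theorem. They concern clipped multipliers
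(Theorem~\ref{thm:clip}), rates that do not come from Rademacher complexity
(Proposition~\ref{prop:rates}), and the empirical primal rule
(Proposition~\ref{prop:primal}).

\subsection{Related Work}

\textbf{Constrained Learning}.
Learning guarantees under constraints were developed in~\cite{cr20,cpcr23}, and
recently in~\cite{rpk} for finitely many constraints in expectation. The theorem
proved here is due to~\cite{bhcr}, as is the idea of testing the empirical dual
at a vector built from the optimal statistical multiplier. The closest later
work that we know is~\cite{bnr}, which proves a version for parametrized
multipliers. It also approximates empirical multipliers by functions, under
topological regularity conditions~\cite[Appendix~A.2]{bnr}. Our main
contribution is to remove this approximation step.

\textbf{Sample Average Approximation}.
Exchanging an expectation and an infimum is the classical way to show that a
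sampled stochastic program is optimistic in expectation~\cite{mmw}.
Lemma~\ref{lem:avg} makes the same exchange conditionally on the event to be
ruled out, and absorbs the conditioning into the multiplier. This is what turns
a statement about means into an almost sure one.

\textbf{Rejection Sampling}.
Thinning is von Neumann's rejection sampling~\cite{vn}. It was used to reduce
weighted learning to unweighted learning in~\cite{zla}, and to estimate means
uniformly over a function class in~\cite[Appendix~B]{bp}. That deleting terms
cannot increase a Rademacher average is also classical, being the most
elementary case of the contraction principle~\cite[Chapter~4]{lt}. We include
its one-line proof.

\section{Learning with Pointwise Constraints}

We work in the setting of~\cite{bhcr}. Let $\cD_0$ and $\cD$ be distributions on
a measurable space $\mathcal Z$, and let $\cH$ be a class of predictors. The
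losses $\ell_0(f,z)$ and $\ell_1(f,z)$ are measurable in $z$ and take values in
$[0,B]$. The constraint loss is $\ell=\ell_1-c$, for a threshold
$c\in[0,B]$.\footnote{Other thresholds are trivial, because $\ell$ then has a
constant sign. If $c>B$, the zero multiplier is optimal in every dual problem
below. If $c<0$, then $D^\star=\infty$, which Assumption~\ref{ass:bounded}
excludes, and the constant $\gamma$ is optimal in both clipped problems. In
these cases the value bounds are ordinary uniform convergence.}
Writing $R(f)=\E_{\cD_0}[\ell_0(f,z)]$, the everywhere learning problem is
\begin{equation}\label{P}\tag{P}
P^\star=\inf_{f\in\cH}R(f)
\quad\text{s.t.}\quad \ell(f,z)\le0\quad\cD\text{-a.e.}
\end{equation}

The learner receives independent samples $S_0\sim\cD_0^N$ and
$S=(z_1,\dots,z_N)\sim\cD^N$, and $\hat R(f)$ denotes the average of
$\ell_0(f,\cdot)$ over $S_0$. We adopt the usual conventions, implicit
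in~\cite{bhcr}, that suprema and infima over $\cH$ are measurable and that a
minimizer exists whenever a rule has to return one.

\subsection{Uniform convergence rates}

Given i.i.d.\ data $w_1,\dots,w_N$ and independent uniform signs $\sigma_n$, the
Rademacher complexity of a function class $\mathcal F$ is
\[
\mathcal R_N(\mathcal F)
=\E\sup_{h\in\mathcal F}\frac1N\sum_{n=1}^N\sigma_nh(w_n).
\]
The textbook bound~\cite[Theorem~3.3]{mrt} states that if all $h\in\mathcal F$
take values in a common interval of length $B$, then with probability at least
$1-\delta$, every $h\in\mathcal F$ satisfies
\begin{equation}\label{eq:rad}
\E h\le\frac1N\sum_{n=1}^Nh(w_n)+2\mathcal R_N(\mathcal F)
+B\sqrt{\frac{\log(1/\delta)}{2N}}.
\end{equation}
By a standing assumption, the rates in~\cite{bhcr} are those given by the
two-sided form of~\eqref{eq:rad}; see Section~II-A and Appendix~B of that paper.
We use only the following part of that assumption.

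\begin{assumption}[Uniform convergence]\label{ass:uc}
There are rates $\zeta_0=\zeta_0(N,\delta)$ and $\zeta=\zeta(N,\delta)$,
vanishing as $N\to\infty$, such that
\begin{equation}\label{eq:obj}
\sup_{f\in\cH}|R(f)-\hat R(f)|\le\zeta_0
\end{equation}
with probability at least $1-\delta$, and, for data drawn from $\cD$,
\begin{equation}\label{eq:zeta}
2\mathcal R_N\big(\{\ell(f,\cdot):f\in\cH\}\big)
+B\sqrt{\frac{\log(2/\delta)}{2N}}\le\zeta .
\end{equation}
\end{assumption}

\section{Learning the Dual Problem}

A statistical multiplier is a nonnegative integrable function
$\lambda\in L^1_+(\cD)$. Its Lagrangian and dual function are
\[
L(f,\lambda)=R(f)+\E_{\cD}[\lambda(z)\ell(f,z)],
\quad g(\lambda)=\inf_{f\in\cH}L(f,\lambda),
\]
and the dual problem is
\begin{equation}\label{D}\tag{D}
D^\star=\sup_{\lambda\in L^1_+(\cD)}g(\lambda).
\end{equation}
An empirical multiplier is a vector $a\in\reals_+^N$. The empirical dual value
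is $\hat D^\star=\sup_{a\in\reals_+^N}\hat g(a)$, where
\[
\hat g(a)=\inf_{f\in\cH}
\Big\{\hat R(f)+\frac1N\sum_{n=1}^Na_n\ell(f,z_n)\Big\}.
\]

\subsection{Learnability and bounded multipliers}

The goal is to output a pair whose statistical Lagrangian is close to $D^\star$.

\begin{definition}[Dual learnability, after~\cite{bhcr}]\label{def:dual}
Problem~\eqref{D} is \emph{dual learnable} if, for all $\epsilon,\delta\in(0,1)$
and all $N\ge N(\epsilon,\delta)$, some rule outputs $\hat f\in\cH$ and
$\hat\lambda\in L^1_+(\cD)$ such that
$|D^\star-L(\hat f,\hat\lambda)|\le\epsilon$ with probability at least
$1-\delta$.
\end{definition}

The sufficient condition identified in~\cite{bhcr} concerns the set
$\Lambda_\gamma=\{\lambda\in L^1_+(\cD):\|\lambda\|_\infty\le\gamma\}$, where
$\gamma<\infty$.

\begin{assumption}[Bounded optimal multiplier]\label{ass:bounded}
There is $\lambda^\star\in\Lambda_\gamma$ with $g(\lambda^\star)=D^\star$.
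\end{assumption}

\subsection{Dual learnability by averaging and thinning}\label{sec:main}

\begin{theorem}[Dual learnability]\label{thm:main}
Under Assumptions~\ref{ass:uc} and~\ref{ass:bounded}, with probability at least
$1-2\delta$,
\begin{equation}\label{eq:main}
-\zeta_0\le D^\star-\hat D^\star\le\zeta_0+\gamma\zeta .
\end{equation}
Moreover, \eqref{D} is dual learnable, with a sample complexity that depends
only on $\gamma$ and the two rates.
\end{theorem}

\begin{proof}
Keep the sampled constraints but restore the true objective, and define
\[
G(a,S)=\inf_{f\in\cH}\Big\{R(f)+\frac1N\sum_{n=1}^Na_n\ell(f,z_n)\Big\}.
\]
Two lemmas compare $G$ with the statistical dual.

\begin{lemma}[Averaging]\label{lem:avg}
Almost surely, $G(a,S)\le D^\star$ for all $a\in\reals_+^N$.
\end{lemma}

\begin{lemma}[Thinning]\label{lem:thin}
Let~\eqref{eq:zeta} hold and fix $\lambda\in\Lambda_\gamma$. With probability at
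least $1-\delta$, some $a\in\{0,\gamma\}^N$ satisfies
$G(a,S)\ge g(\lambda)-\gamma\zeta$.
\end{lemma}

They are proved in Appendices~\ref{apx:avg} and~\ref{apx:thin}. Taking
$\lambda=\lambda^\star$, we obtain, with probability at least $1-\delta$,
\[
D^\star-\gamma\zeta\le\sup_{a\in\reals_+^N}G(a,S)\le D^\star .
\]
On the event~\eqref{eq:obj}, $|\hat g(a)-G(a,S)|\le\zeta_0$ for every $a$,
and~\eqref{eq:main} follows. Appendix~\ref{apx:rule} converts~\eqref{eq:main}
into a rule satisfying Definition~\ref{def:dual}.
\end{proof}

Theorem~\ref{thm:main} contains~\cite[Theorem~1]{bhcr}, since~\eqref{eq:main}
implies~\eqref{eq:original}. It does not assume that the empirical dual is
attained or that the constraint indicator converges uniformly, and
\eqref{eq:main} does not use the independence of $S_0$ from $S$. The slightly
better constants come only from using the event~\eqref{eq:obj} once.

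\subsection{Clipped multipliers}

When Assumption~\ref{ass:bounded} fails, \cite{bhcr} proposes to clip the
multipliers, which leads to the values
\[
D^\star_\gamma=\sup_{\lambda\in\Lambda_\gamma}g(\lambda),
\qquad
\hat D^\star_\gamma=\sup_{a\in[0,\gamma]^N}\hat g(a).
\]
Thinning respects the bound $\gamma$, and so does averaging if it is done
without conditioning.

\begin{theorem}[Clipped dual values]\label{thm:clip}
Under Assumption~\ref{ass:uc}, with probability at least $1-3\delta$,
\[
|D^\star_\gamma-\hat D^\star_\gamma|\le\zeta_0+\gamma\zeta .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:clip}.
\end{proof}

Theorem~\ref{thm:clip} implies the value bound of~\cite[Theorem~2]{bhcr}. The
argument given there applies an inequality for fixed weights to an interpolant
of the empirical multiplier, which depends on the sample. An averaged multiplier
is deterministic, so this difficulty does not arise.

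\subsection{Discussion}\label{sec:discussion}

\noindent
\textbf{Averaging replaces a limit by an identity.}
In~\cite[Appendix~D]{bhcr}, the value $\ell(f,z_n)$ is approximated by the mean
of $\ell(f,\cdot)$ over a ball of radius $\rho$ around $z_n$. The approximation
is applied to a predictor that depends on $\rho$, so convergence for each fixed
$f$ is not enough. Uniformity in $f$ would suffice, but it does not follow from
Assumption~\ref{ass:uc}. For instance, let $\cD$ be uniform on $[0,1]$ and
$\ell(f_t,z)=\mathbb I\{z\le t\}-\frac12$. At $t=z_n$, the mean over every small
ball is $0$, while the value at the center is $\frac12$. Lemma~\ref{lem:avg}
rests instead on an exact identity, valid for all $f$ at once. It shows that the
theorem holds with no additional regularity.

\vspace{0.2cm}
\noindent
\textbf{Thinning reads $\gamma$ as a loss of samples.}
Let $m=\E_{\cD}[\lambda^\star]\le\gamma$. Thinning keeps about $mN/\gamma$
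points, and they are independent draws from the normalized sensitivity measure
$\lambda^\star\cD/m$ of~\cite{bhcr}. Any distribution-free rate can be applied
to them, whatever its origin.

\begin{proposition}[General rates]\label{prop:rates}
Let Assumption~\ref{ass:bounded} hold with $m>0$, and let~\eqref{eq:obj} hold
with probability at least $1-\delta$. Let $\xi(k,\delta)$ be nonincreasing in
$k$. Suppose that, under every distribution, the mean of $\ell(f,\cdot)$ and its
average over $k$ independent samples differ by at most $\xi(k,\delta)$,
uniformly in $f$, with probability at least $1-\delta$. If
$N\ge8(\gamma/m)\log(1/\delta)$, then with probability at least $1-3\delta$,
\[
-\zeta_0\le D^\star-\hat D^\star
\le\zeta_0+m\,\xi\big(\lceil mN/(2\gamma)\rceil,\delta\big).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{apx:rates}.
\end{proof}

For a rate $\xi(k,\delta)=C_\delta/\sqrt k$, the last term is at most
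$C_\delta\sqrt{2m\gamma/N}$. At fixed total mass $m$, the error thus grows with
$\sqrt\gamma$ rather than $\gamma$.

\section{Guarantees for the Primal Rule}

The empirical primal rule returns a minimizer $\bar f$ of $\hat R$ subject to
$\ell(f,z_n)\le0$ for all $n$. Thinning bounds its risk from below directly,
without passing through $\hat D^\star$.

\begin{proposition}[Primal rule]\label{prop:primal}
Let Assumptions~\ref{ass:uc} and~\ref{ass:bounded} hold and let~\eqref{P} be
feasible. Suppose that $\mathbb I\{\ell\le0\}$ converges uniformly under $\cD$
at rate $\zeta_I$, in the sense of~\eqref{eq:obj}. With probability at least
$1-3\delta$,
\begin{gather*}
D^\star-\gamma\zeta\le R(\bar f)\le P^\star+2\zeta_0,\\
\Pr_{z\sim\cD}[\ell(\bar f,z)\le0]\ge1-\zeta_I .
\end{gather*}
\end{proposition}
\begin{proof}
See Appendix~\ref{apx:primal}.
\end{proof}

Any bound $P^\star-D^\star\le\Delta$ therefore gives
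$|R(\bar f)-P^\star|\le\max\{2\zeta_0,\Delta+\gamma\zeta\}$. This is the
statistical content of~\cite[Theorems~3 and~4]{bhcr}. Those theorems also
involve deterministic estimates of the duality gap, which are separate from dual
learnability and which we neither use nor reprove.

\section{Conclusions}

We proved the dual learnability theorem of everywhere learning by moving
multipliers between the sample and the distribution. Conditional averaging shows
that sampling the constraints almost surely cannot raise the dual value. Random
thinning shows that, with high probability, it lowers that value by at most
$\gamma\zeta$. Boundedness of the optimal multiplier and the complexity of the
constraint losses enter only in the second step, and neither step needs a
topology on the data.

\appendices

\section{Proof of Lemma~\ref{lem:avg}}\label{apx:avg}

Fix $a\in\reals_+^N$ and suppose that the event $A=\{G(a,S)>D^\star\}$ has
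positive probability. By Fubini's theorem, the law of $z_n$ given $A$ has the
density $q_n(z)=\Pr[A\mid z_n=z]/\Pr[A]$ with respect to $\cD$. Hence
$\lambda=\frac1N\sum_na_nq_n$ belongs to $L^1_+(\cD)$, and for every $f\in\cH$,
\begin{align*}
L(f,\lambda)
&=\E\Big[R(f)+\frac1N\sum_{n=1}^Na_n\ell(f,z_n)\,\Big|\,A\Big]\\
&\ge\E[G(a,S)\mid A].
\end{align*}
Taking the infimum over $f$ gives $g(\lambda)\ge\E[G(a,S)\mid A]>D^\star$,
contrary to the definition of $D^\star$. So $\Pr[A]=0$. Almost surely, then,
$G(a,S)\le D^\star$ for all rational $a\in\reals_+^N$. Since $\ell$ is bounded,
$G(\cdot,S)$ is Lipschitz, and the inequality extends to all
$a\in\reals_+^N$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:thin}}\label{apx:thin}

If $\gamma=0$, take $a=0$. Otherwise, given $S$, draw independent coins
$b_n\in\{0,1\}$ with means $\lambda(z_n)/\gamma$. The pairs $(b_n,z_n)$ are
i.i.d. The function $(b,z)\mapsto b\,\ell(f,z)$ takes values in $[-c,B-c]$ and
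has mean $\E_{\cD}[\lambda(z)\ell(f,z)]/\gamma$. For fixed coins and samples,
averaging out the signs $\sigma_n$ with $b_n=0$ gives, by Jensen's inequality,
\[
\E_\sigma\sup_{f\in\cH}\sum_{n=1}^N\sigma_nb_n\ell(f,z_n)
\le\E_\sigma\sup_{f\in\cH}\sum_{n=1}^N\sigma_n\ell(f,z_n).
\]
Thus~\eqref{eq:rad} and~\eqref{eq:zeta} show that, with probability at least
$1-\delta$, every $f\in\cH$ satisfies
\[
\E_{\cD}[\lambda(z)\ell(f,z)]
\le\frac1N\sum_{n=1}^N\gamma b_n\ell(f,z_n)+\gamma\zeta .
\]
Adding $R(f)$ and taking infima gives $g(\lambda)\le G(a,S)+\gamma\zeta$ for
$a_n=\gamma b_n$. The existence of such an $a\in\{0,\gamma\}^N$ is an event that
depends on $S$ alone, which proves the lemma.\hfill$\square$

\section{The Learning Rule in Theorem~\ref{thm:main}}\label{apx:rule}

Let $\hat f$ minimize $\hat R$ over $\cH$. Let $V$ and $\hat V$ be the means of
$\max\{\ell(\hat f,\cdot),0\}$ under $\cD$ and over $S$, respectively. Let $t$
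be the largest number in $[0,\gamma]$ such that
\begin{equation}\label{eq:t}
\hat R(\hat f)+t\hat V\le\hat D^\star .
\end{equation}
It exists because $\hat R(\hat f)=\hat g(0)\le\hat D^\star$. The rule outputs
$\hat f$ and $\hat\lambda=t\,\mathbb I\{\ell(\hat f,\cdot)>0\}$, so that
$L(\hat f,\hat\lambda)=R(\hat f)+tV$.\footnote{This rule uses only the samples
and $\gamma$. It differs from the rule in~\cite[Appendix~C]{bhcr}, which uses
the $\cD$-measure of balls around the samples.}

Since $\hat f$ is independent of $S$, Hoeffding's inequality gives
$|V-\hat V|\le B\sqrt{\log(2/\delta)/(2N)}\le\zeta$ with probability at least
$1-\delta$. Set $\eta=\zeta_0+\gamma\zeta$. Together with the two events used to
prove~\eqref{eq:main}, this gives, with probability at least $1-3\delta$,
\[
|L(\hat f,\hat\lambda)-\hat R(\hat f)-t\hat V|\le\eta,
\qquad|\hat D^\star-D^\star|\le\eta .
\]
By~\eqref{eq:t}, $L(\hat f,\hat\lambda)\le D^\star+2\eta$. If $t<\gamma$, then
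\eqref{eq:t} is an equality and $L(\hat f,\hat\lambda)\ge D^\star-2\eta$. If
$t=\gamma$, then $\hat\lambda$ maximizes $L(\hat f,\cdot)$ over
$\Lambda_\gamma$, so
$L(\hat f,\hat\lambda)\ge L(\hat f,\lambda^\star)\ge D^\star$. In either case,
$|D^\star-L(\hat f,\hat\lambda)|\le2\eta$. Replacing $\delta$ by $\delta/3$ and
taking $N$ large enough that $2\eta\le\epsilon$ verifies
Definition~\ref{def:dual}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:clip}}\label{apx:clip}

Let $\Phi(S)=\max_{a\in[0,\gamma]^N}G(a,S)$.

\noindent\textbf{Lower bound.}
Choose $\lambda_k\in\Lambda_\gamma$ with $g(\lambda_k)\uparrow D^\star_\gamma$.
The events $\{\Phi\ge g(\lambda_k)-\gamma\zeta\}$ decrease in $k$, and each has
probability at least $1-\delta$ by Lemma~\ref{lem:thin}. Hence
$\Phi\ge D^\star_\gamma-\gamma\zeta$ with probability at least $1-\delta$.

\noindent\textbf{Upper bound.}
Fix a finite ordered $\tau$-net of $[0,\gamma]^N$ in the maximum norm, and let
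$a(S)$ be the first maximizer of $G(\cdot,S)$ over the net. The average
$\lambda(z)=\frac1N\sum_n\E[a_n(S)\mid z_n=z]$ lies in $\Lambda_\gamma$, and for
every $f\in\cH$,
\begin{align*}
L(f,\lambda)&=\E\Big[R(f)+\frac1N\sum_{n=1}^Na_n(S)\ell(f,z_n)\Big]\\
&\ge\E[G(a(S),S)]\ge\E\Phi-B\tau .
\end{align*}
As $\tau>0$ is arbitrary, $\E\Phi\le D^\star_\gamma$. Changing one sample
changes $\Phi$ by at most $\gamma B/N$. McDiarmid's
inequality~\cite[Appendix~D]{mrt} therefore gives, with probability at least
$1-\delta$,
\[
\Phi\le\E\Phi+\gamma B\sqrt{\frac{\log(1/\delta)}{2N}}
\le D^\star_\gamma+\gamma\zeta .
\]

\noindent\textbf{Union bound.}
On the event~\eqref{eq:obj}, $|\hat D^\star_\gamma-\Phi|\le\zeta_0$.
Intersecting the three events proves the theorem.\hfill$\square$

\section{Proof of Proposition~\ref{prop:rates}}\label{apx:rates}

Draw the coins of Appendix~\ref{apx:thin} for $\lambda=\lambda^\star$. The count
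$K=\sum_nb_n$ is binomial with mean $\mu=mN/\gamma$, and the Chernoff bound
gives $\Pr[K<\mu/2]\le e^{-\mu/8}\le\delta$. Condition on coins with
$K\ge\mu/2$. The kept points are then $K$ independent draws from
$\lambda^\star\cD/m$. Thus, with conditional probability at least $1-\delta$,
every $f\in\cH$ satisfies
\[
\E_{\cD}[\lambda^\star(z)\ell(f,z)]
\le\frac mK\sum_{n=1}^Nb_n\ell(f,z_n)+m\,\xi(K,\delta).
\]
Adding $R(f)$ and taking infima gives
$D^\star\le G(a,S)+m\,\xi(\lceil\mu/2\rceil,\delta)$ for $a_n=mNb_n/K$.
Lemma~\ref{lem:avg} and the event~\eqref{eq:obj} finish the proof as in
Theorem~\ref{thm:main}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:primal}}\label{apx:primal}

\noindent\textbf{Upper bound and feasibility.}
This part follows~\cite[Appendix~A]{bhcr}. Choose $f_k$ feasible for~\eqref{P}
with $R(f_k)\to P^\star$. Almost surely, every $f_k$ satisfies the sampled
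constraints. On the event~\eqref{eq:obj},
\[
R(\bar f)\le\hat R(\bar f)+\zeta_0\le\hat R(f_k)+\zeta_0\le R(f_k)+2\zeta_0,
\]
and we let $k\to\infty$. The sample average of
$\mathbb I\{\ell(\bar f,\cdot)\le0\}$ equals $1$, so its mean is at least
$1-\zeta_I$ with probability at least $1-\delta$.

\noindent\textbf{Lower bound.}
Since $\bar f$ satisfies the sampled constraints, $R(\bar f)\ge G(a,S)$ for
every $a\in\reals_+^N$. Lemma~\ref{lem:thin} with $\lambda=\lambda^\star$ gives
$R(\bar f)\ge D^\star-\gamma\zeta$ with probability at least $1-\delta$. A union
bound over the three events completes the proof.\hfill$\square$

\end{document}
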